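\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\ORS}{\mathrm{ORS}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\eps}{\varepsilon}

\title{Adaptive Matching under Arbitrary Constraints:\\ When Does Market Size Matter?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner repeatedly matches two groups of $n$ participants, subject to arbitrary constraints, and observes the outcome of each match. We ask how the time needed to learn grows with $n$, in the worst case over constraints and priors.

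If mean outcomes depend on the sum of two bounded individual effects, through a known increasing bi-Lipschitz link, then Thompson sampling has Bayesian regret $\tilde O(n\sqrt T)$. This is optimal up to logarithms.

If participants have finitely many hidden types and outcomes are independent and binary, we classify all known payoff tables. The time to reach a small fixed regret per participant is bounded, or of order $\log n$, or at least $n^{c/\log\log n}$. The maximum, the average and the minimum of two binary abilities illustrate the three cases. For the minimum, and for unknown tables, the optimal learning time equals the Ruzsa--Szemer\'edi function, up to a rescaling of the accuracy and factors independent of $n$.
\end{abstract}

\section{Introduction}

A school district that assigns teachers to classes each term can use earlier results to improve later assignments. So can a firm that pairs trainees with mentors. Such programs have many participants and few periods. They also face side constraints, such as timetables, budgets and contractual rules, which may exclude almost every matching. Experimentation is useful in these programs only if the number of periods it requires grows slowly with the number of participants.

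Kasy and Teytelboym (2020) model this problem as a combinatorial semi-bandit with an arbitrary feasible set and an arbitrary prior. With $J$ options, of which $M$ are chosen per period, they bound the regret of Thompson sampling by
\begin{equation}\label{eq:KT}
\sqrt{\tfrac12 JTM\,[\log(J/M)+1]}.
\end{equation}
Their aim is a guarantee that does not deteriorate as the market grows. When each of $n$ participants on one side may meet each of $n$ on the other, however, $J=n^2$. The bound is then informative only after order $n\log n$ periods. In practice they recommend priors built from individual effects and interactions, so that one match is informative about others. Their bound gives no credit for this structure.

We determine what the structure is worth under arbitrary constraints. There are three main results.

First, additive individual effects remove the dependence on market size up to logarithms. For bounded effects and a known bi-Lipschitz link, Thompson sampling has regret $\tilde O(\sqrt T)$ per participant, where \eqref{eq:KT} gives $\tilde O(\sqrt{nT})$. This holds for every prior on the effects and every feasible set, and it allows common shocks within a period.

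Second, known payoff tables on finitely many hidden types fall into three classes. To illustrate, let each participant have a hidden ability in $\{0,1\}$, and let outcomes be independent and binary.
\begin{center}
\begin{tabular}{lll}
Abilities are & Mean outcome & Periods needed\\ \hline
substitutes & $\max(x,y)$ & $\Theta(1)$\\
additive & $(x+y)/2$ & $\Theta(\log n)$\\
complements & $\min(x,y)$ & between $n^{c/\log\log n}$ and $o(n)$
\end{tabular}
\end{center}

Third, the gap in the last row is that of a classical extremal problem. The optimal learning time there is equivalent to the largest number of induced matchings of linear size into which a graph can be decomposed. To our knowledge the growth of that number remains open.

Section~\ref{sec:setup} introduces the models. Section~\ref{sec:results} states the results and compares them with earlier work. Section~\ref{sec:impl} comments on implementation. Appendix~\ref{app:review} lists the published facts we use, and Appendix~\ref{app:proofs} contains the proofs.

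\section{Setup}\label{sec:setup}

The letters $c$ and $C$ denote positive constants that depend only on their subscripts and may change between appearances.

\paragraph{Feasible options and actions}
There are $n\ge2$ left nodes and $n$ right nodes. An option $j=(u_j,v_j)$ is a pair consisting of a left node and a right node. A matching is a set of options in which no node appears twice; we identify it with its indicator vector. The feasible set $\A$ is any nonempty family of matchings of a common size $M\le n$.

\paragraph{Timing, outcomes, and observability}
The parameters are drawn from a known prior. Given the parameters, the vectors $Y_t\in[0,1]^{n\times n}$ are i.i.d.\ with mean $\Theta$. In period $t$ the planner chooses $A_t\in\A$, using the history $\F_t$ and independent randomization. She then observes $Y_{jt}$ for $j\in A_t$.

We say that \emph{common shocks are allowed} if the joint law of the components of $Y_t$ is unrestricted, as in Kasy and Teytelboym (2020). Outcomes are \emph{independent and binary} if the components are independent Bernoulli variables given the parameters.

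\paragraph{Objective and policy}
Let $A^*$ maximize $\langle a,\Theta\rangle$ over $\A$. Regret is
\[
\Reg_T=\E\sum_{t=1}^T\langle A^*-A_t,\Theta\rangle .
\]
Thompson sampling draws $\Theta'_t$ from the posterior and plays an action that is optimal for $\Theta'_t$.

Fix a model, that is, a set of possible parameters. The \emph{learning time} $T^*(n,\eps)$ is the least $T$ such that, for every $\A$ and every prior on the model, some policy has $\Reg_T\le\eps nT$. We define $T^{\TS}(n,\eps)$ in the same way, but require the policy to be Thompson sampling with any tie-breaking rule. Clearly $T^*\le T^{\TS}$.

\paragraph{Individual effects}
In the first model,
\begin{equation}\label{eq:effects}
\Theta_j=\phi_j(\Gamma_{u_j}+\Gamma_{v_j}+\eta_j),\qquad \Gamma\in[-1,1]^{2n},\quad |\eta_j|\le\tau\le1.
\end{equation}
The links $\phi_j:[-3,3]\to[0,1]$ are known, and their difference quotients lie in $[\kappa,1/\kappa]$ for some $\kappa>0$. The effects $\Gamma$ and the interactions $\eta$ may have any joint prior.

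\paragraph{Hidden types}
In the second model each node has an unobserved type in a set of size $k$. If $u$ has type $x$ and $v$ has type $y$, then $\Theta_{(u,v)}=f(x,y)$ for a table $f\in[0,1]^{k\times k}$. The table may be known or unknown. We call such a $\Theta$ a \emph{$k$-type matrix}.

\subsection{Examples}

\begin{ex}[Logit models]
The binary-outcome model of Kasy and Teytelboym (2020, Table 1) applies a logit link to two individual effects plus an interaction. If these terms are restricted to a bounded range, rescaling gives \eqref{eq:effects}.
\end{ex}

\begin{ex}[Many-to-one matching]
An institution with several places is represented by one node per place. The prior gives these nodes the same effect or type.
\end{ex}

\begin{ex}[Separable heterogeneity]
Suppose that participants belong to $K$ observed groups, and that each has a separate hidden effect for each group of partners. This is the separability assumption of Choo and Siow (2006). It fits \eqref{eq:effects} when each participant is represented by $K$ nodes.
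\end{ex}

\section{Performance guarantees}\label{sec:results}

\begin{theo}[Individual effects]\label{th:effects}
In model \eqref{eq:effects}, with common shocks allowed, Thompson sampling satisfies
\[
\Reg_T\le C_\kappa\, n\,\log n\,\log^2(2T)\,\bigl(\sqrt T+\tau T\bigr)
\]
for every feasible set, every prior and every $T$.

Conversely, for all $n$ and $T$ there is an instance with common shocks, a linear link, $\kappa=1/6$ and $\tau=0$ in which every policy has $\Reg_T\ge c\,n\min\{T,\sqrt{T\log n}\}$.
\end{theo}

For a table $f$ and a value $\theta$, let $H_\theta$ be the bipartite graph that joins left type $x$ to right type $y$ when $f(x,y)=\theta$. A \emph{hidden gain} is a triple $(\theta,x,y)$ such that $f(x,y)>\theta$ and neither $x$ nor $y$ is isolated in $H_\theta$. Thus each of the two types yields $\theta$ with some partner, but together they yield more. The gain is \emph{connected} if $x$ and $y$ lie in the same component of $H_\theta$.

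\begin{theo}[Classification of tables]\label{th:tri}
Let $f$ be a known table, and let outcomes be independent and binary. There is $\eps_f>0$ such that, for fixed $\eps\in(0,\eps_f)$ and $n\to\infty$:
\begin{enumerate}
\item If $f$ has no hidden gain, then $T^*$ and $T^{\TS}$ are $\Theta(1)$.
\item If $f$ has a hidden gain but no connected one, then $T^*$ and $T^{\TS}$ are $\Theta(\log n)$.
\item If $f$ has a connected hidden gain, then $n^{c_f/\log\log n}\le T^*=o(n)$.
\end{enumerate}
\end{theo}

The \emph{Ruzsa--Szemer\'edi function} $\RS(n,\alpha)$ is the largest number of matchings $a_1,\dots,a_m$, each with at least $\alpha n$ options, such that
\begin{equation}\label{eq:induced}
\text{no option of $a_l$ joins two nodes covered by $a_i$}
\end{equation}
whenever $l\ne i$. Its ordered version $\ORS(n,\alpha)$ requires \eqref{eq:induced} only for $l<i$.

\begin{theo}[Equivalence]\label{th:RS}
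Let outcomes be independent and binary. Let $k\ge2$ and $\eps\in(0,1/4]$, and let $n$ be large in terms of $k$ and $\eps$. With $k$ hidden types and any table, known or unknown,
\[
T^*(n,\eps)\le \frac{Ck^8}{\eps^{5}}\,\RS\Bigl(n,\frac{\eps}{16k^4}\Bigr),
\qquad
T^{\TS}(n,\eps)\le \frac{Ck^8}{\eps^{4}}\,\ORS\Bigl(n,\frac{\eps}{16k^4}\Bigr).
\]
For the known table $\min(x,y)$ on $\{0,1\}^2$, and hence also for an unknown table,
\[
T^*(n,\eps)\ge\tfrac12\,\RS(n,4\eps).
\]
\end{theo}

The last result shows that Theorem~\ref{th:effects} extends neither to two-type interactions nor to all group sizes.

\begin{prop}\label{prop:limits}
(a) For infinitely many $n$ and every $T$, there is an instance with two hidden types and common shocks in which every policy has $\Reg_T\ge n^{1-o(1)}\min\{T,\sqrt{nT}\}$.

(b) Suppose instead that options are groups of six among $N$ participants, that means are affine in the sum of bounded individual effects, and that outcomes are independent and binary. For infinitely many $N$ there is an instance in which every policy has $\Reg_T\ge cNT$ for all $T\le\exp\bigl(c(\log\log N)^2/\log\log\log N\bigr)$.
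\end{prop}

\paragraph{Discussion}
For $\tau=0$, Theorem~\ref{th:effects} improves on \eqref{eq:KT} by a factor of $\sqrt n$, up to logarithms. It is informative after polylogarithmically many periods. Interactions of size $\tau$ cost only $\tilde O(\tau)$ per participant and period. Our upper and lower bounds differ by a factor $\sqrt{\log n}\log^2(2T)$ when $T\ge\log n$.

Theorem~\ref{th:tri} rules out intermediate rates: no table has learning time of order $\log\log n$ or $\log^2n$. A table that is strictly increasing in both arguments is in one of the first two classes, because each component of $H_\theta$ has at most one edge. The constants in that theorem depend on the gaps between distinct entries of $f$. Those in Theorem~\ref{th:RS} are uniform over tables.

By Theorem~\ref{th:RS}, the claim that complementary abilities can be learned in $o(n)$ periods, for every fixed $\eps$, is equivalent to the induced matching theorem of Ruzsa and Szemer\'edi (1978). Proposition~\ref{prop:limits}(a) shows that \eqref{eq:KT} is sharp up to $n^{o(1)}$, for $T\ge n$, even with two hidden types. All these lower bounds use specially built feasible sets. A particular program may be easier.

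\paragraph{Intuition for the proofs}
With individual effects, the estimation error is a function on the nodes. The data make this function nearly constant across past matches, after a sign change on one side. The usual analysis bounds the error on each new match separately, which loses a factor $\sqrt n$.

Lemma~\ref{lem:match} controls a whole matching at once. Run a lazy random walk along the past matchings. If the walk distributions at two matched nodes are far apart, their match raises the total entropy of the walk, and this can happen only rarely. All the other matches of a period are \emph{jointly} dominated by a small multiple of the past data.

With hidden types we apply this lemma to the indicators of the components of $H_\theta$. That detects every gain except a connected one, which can be concealed on an induced matching. For Theorem~\ref{th:RS}, the planner explores with independent draws from the prior law of $A^*$. If these draws often leave the value of $A^*$ uncertain, exchangeability produces many induced matchings.

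\paragraph{Relationship to the literature}
Wen, Kveton and Ashkan (2015) and Takemura et al.\ (2021) study semi-bandits with general linear features. With $2n$ features and $n$ matches per period, their guarantees are of order at least $n^{3/2}\sqrt T$. Jain and Pal (2022) and Tang, Chen and Xu (2026) exploit low rank in recommendation and matching. Their methods explore by random assignment, which an arbitrary feasible set need not permit. We know of no earlier classification of learning times under arbitrary matching constraints.

Several ingredients come from earlier work. The regret identity \eqref{eq:identity}, and the counting of periods that are unexplained by earlier data, follow Russo and Van Roy (2014). The unordered count resembles the star number of Hanneke and Yang (2015). The estimator in Lemma~\ref{lem:est} is in the style of Filippi et al.\ (2010), and pessimistic choice is familiar from offline learning (Jin, Yang and Wang, 2021).

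The entropy potential in Lemma~\ref{lem:match} comes from the cut-matching game of Khandekar et al.\ (2007). The inequality for products of contractions in that proof is an analogue of the quantum union bound of Gao (2015).

Induced matchings are known to govern streaming and dynamic matching algorithms (Goel, Kapralov and Khanna, 2012; Behnezhad and Ghafari, 2024). Assadi, Khanna and Kiss (2025) use a subsampling step like that in Lemma~\ref{lem:clean}. Pratt (2025) shows that $\RS$ and $\ORS$ have essentially the same polynomial growth. Our construction for connected gains adapts that of Fischer et al.\ (2002). The pattern $\min(x,y)$ is also the obstruction to sparsifying binary constraint problems (Butti and \v Zivn\'y, 2020). Proposition~\ref{prop:limits}(b) borrows the idea of matching-vector codes (Efremenko, 2009).

\section{Implementation}\label{sec:impl}

\paragraph{The algorithm}
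The guarantees for Thompson sampling concern the unmodified algorithm. The random walk appears only in the analysis. We assume exact posterior sampling and exact optimization over $\A$, and make no claim about their running time.

\paragraph{Changing constraints}
The upper bounds for Thompson sampling do not use the fact that $\A$ is constant. They also hold when a new feasible set is announced in each period, with regret measured against the best action available in that period.

\paragraph{Tie-breaking}
Thompson sampling can be slow even without side constraints. Take the instance for the lower bound in Theorem~\ref{th:RS}, and add $n$ nodes of known type $0$ to each side. Complete each $a_i$ to a perfect matching using only options that contain a new node. Under hypothesis $i$ this completion is optimal among all perfect matchings. If ties are broken in its favor, Thompson sampling plays only these completions, and the proof of the lower bound applies unchanged.

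\appendix
\section{A brief review of the facts used}\label{app:review}

\begin{itemize}
\item[(F1)] \textbf{Entropy.} For probability vectors $p,q$ and $r\in[0,1]$, Pinsker's inequality implies
\[
H((1-r)p+rq)\ge(1-r)H(p)+rH(q)+\tfrac12r(1-r)\|p-q\|_1^2 .
\]
\item[(F2)] \textbf{Bandits} (Auer et al., 2002, proof of Theorem 5.1). For $m\ge2$ and $T\ge1$ there is $\delta\in(0,1/4]$ with the following property. If one uniformly chosen arm among $m$ Bernoulli arms has mean $1/2+\delta$, and the others have mean $1/2$, then every policy has Bayesian regret at least $c\min\{T,\sqrt{mT}\}$.
\item[(F3)] \textbf{Induced matchings of linear size} (Ruzsa and Szemer\'edi, 1978). For fixed $\alpha>0$, $\RS(n,\alpha)=o(n)$.
\item[(F4)] \textbf{Slightly smaller induced matchings} (Alon, Moitra and Sudakov, 2012). For infinitely many $n$, some graph with $n$ vertices and $(1-o(1))\binom n2$ edges decomposes into induced matchings of size $n^{1-o(1)}$. Its bipartite double cover gives $\RS(n,n^{-o(1)})\ge n/2$.
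\item[(F5)] \textbf{Matching vectors} (Grolmusz, 2000). For large $h$ there are at least $\exp(c\log^2h/\log\log h)$ pairs $p_i,q_i\in\mathbb Z_6^h$ such that $\langle p_i,q_l\rangle=0$ exactly when $i=l$.
\end{itemize}

\section{Proofs}\label{app:proofs}

Put $N=2n$. For an option $j$ let $b_j=e_{u_j}-e_{v_j}\in\mathbb R^N$, where $e_u$ is a unit vector. Define
\[
L(a)=\sum_{j\in a}b_jb_j^\top,\qquad L_t=\sum_{s<t}L(A_s),\qquad \xi_{jt}=Y_{jt}-\Theta_j,
\]
and write $\|g\|_L^2=g^\top Lg$. Since $\Theta'_t$ and $\Theta$ have the same law given $\F_t$, their optimal values have the same expectation. Thompson sampling therefore satisfies
\begin{equation}\label{eq:identity}
\Reg_T=\E\sum_{t=1}^T\langle A_t,\Theta'_t-\Theta\rangle .
\end{equation}
We establish five lemmas and then prove the results in order.

\begin{lem}[Dominating a whole matching]\label{lem:match}
Let $A_1,\dots,A_T$ be any matchings, and let $r\in(0,1/2]$. There are sets $S_t\subseteq A_t$ such that
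\[
L(S_t)\preceq16\,r\,L_t\quad\text{for all }t,
\qquad\text{and}\qquad
\sum_{t}|A_t\setminus S_t|\le\frac{2N\log N}{r}.
\]
\end{lem}

\begin{proof}
Let $K_t=rL(A_t)$. Because $A_t$ is a matching, $0\preceq K_t\preceq I$, and $I-K_t$ is doubly stochastic. Put $Q_1=I$ and $Q_{t+1}=(I-K_t)Q_t$. Let $S_t$ contain those $(u,v)\in A_t$ for which rows $u$ and $v$ of $Q_t$ are at $\ell_1$ distance at most $1$.

\emph{Counting.} The update replaces the rows $p,q$ of each matched pair by $(1-r)p+rq$ and $rp+(1-r)q$. By (F1) this never lowers their total entropy. For a pair outside $S_t$ it raises their total entropy by at least $r(1-r)\ge r/2$. The sum of all row entropies lies in $[0,N\log N]$, which proves the second claim.

\emph{Displacement.} Fix $t$ and $g\in\mathbb R^N$. Put $\sigma=\sum_{s<t}g^\top K_sg=r\,g^\top L_tg$ and $d_s=g-Q_sg$. Then $d_1=0$ and
\[
d_{s+1}=K_sg+(I-K_s)d_s .
\]
Convexity of the square, applied in an eigenbasis of $K_s$, gives
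\[
\|d_{s+1}\|^2\le g^\top K_sg+\|d_s\|^2-d_s^\top K_sd_s .
\]
Summing yields $\sum_{s<t}d_s^\top K_sd_s\le\sigma$. By Cauchy--Schwarz,
\[
g^\top d_t=\sum_{s<t}g^\top K_s(g-d_s)\le2\sigma .
\]
Let $\rho_u=\sum_wQ_t(u,w)(g_u-g_w)^2$. Since $Q_t$ is doubly stochastic, $\sum_u\rho_u=2g^\top d_t\le4\sigma$.

\emph{Domination.} For $(u,v)\in S_t$, the weights $\min\{Q_t(u,w),Q_t(v,w)\}$ sum over $w$ to at least $1/2$. Multiply the inequality
\[
(g_u-g_v)^2\le2(g_u-g_w)^2+2(g_v-g_w)^2
\]
by these weights and sum. The result is $(g_u-g_v)^2\le4(\rho_u+\rho_v)$. No node appears twice in $S_t$, so $g^\top L(S_t)g\le16\sigma$.
\end{proof}

We use the lemma at several scales. Let $h=\lceil\log_2(2T)\rceil$, and apply it with $r=2^{-i}$ for $i=1,\dots,h$. Let $A_t^i$ contain the options of $A_t$ for which $i$ is the largest index at which they belong to $S_t$. Let $A_t^0$ contain the rest. Then
\begin{equation}\label{eq:levels}
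L(A_t^i)\preceq16\cdot2^{-i}L_t\quad(i\ge1),
\qquad
\sum_t|A_t^i|\le4\cdot2^iN\log N\quad(i\ge0).
\end{equation}
For $i<h$ the count follows from the lemma at scale $i+1$. For $i=h$ it follows from $\sum_t|A_t|\le nT$.

In model \eqref{eq:effects} we now change the sign of the right effects, so that $\Theta_j=\phi_j(b_j^\top\Gamma+\eta_j)$.

\begin{lem}[Estimating effects under common shocks]\label{lem:est}
In model \eqref{eq:effects}, a posterior draw $\Gamma'_t$ with $t\le T$ satisfies
\[
\E\|\Gamma'_t-\Gamma\|_{L_t}^2\le C_\kappa N\,(h^2\log N+\tau^2T).
\]
\end{lem}

\begin{proof}
Let $V_t=I+L_t$, $Z_t=\sum_{j\in A_t}\xi_{jt}b_j$ and $X_t=\sum_{s<t}Z_s$. Given the parameters, $\F_t$ and $A_t$, the vector $Z_t$ has mean zero, while $X_t$ and $V_{t+1}\succeq V_t$ are fixed. Hence
\[
\E\|X_{t+1}\|^2_{V_{t+1}^{-1}}\le\E\|X_t\|^2_{V_t^{-1}}+\E\|Z_t\|^2_{V_{t+1}^{-1}} .
\]
We have $L(A_t^i)\preceq16\cdot2^{-i}V_{t+1}$ for every $i\ge0$. Since $|\xi_{jt}|\le1$, the part of $Z_t$ that comes from $A_t^i$ has squared $V_{t+1}^{-1}$-norm at most $16\cdot2^{-i}|A_t^i|$. There are $h+1$ parts, so \eqref{eq:levels} gives
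\begin{equation}\label{eq:noise}
\E\|X_t\|^2_{V_t^{-1}}\le64(h+1)^2N\log N .
\end{equation}

Let $\Phi_j$ be a primitive of $\phi_j$. Let $\hat\Gamma_t$ minimize
\[
\sum_{s<t}\sum_{j\in A_s}\bigl[\Phi_j(b_j^\top\gamma)-Y_{js}\,b_j^\top\gamma\bigr]
\]
over $\gamma\in[-1,1]^N$, and put $g=\hat\Gamma_t-\Gamma$. The slope bounds and the first-order condition give
\begin{align*}
\kappa\|g\|_{L_t}^2
&\le\sum_{s<t}\sum_{j\in A_s}\bigl[\phi_j(b_j^\top\hat\Gamma_t)-\phi_j(b_j^\top\Gamma)\bigr]b_j^\top g\\
&\le\sum_{s<t}\sum_{j\in A_s}\bigl[Y_{js}-\phi_j(b_j^\top\Gamma)\bigr]b_j^\top g
\le\Bigl(\|X_t\|_{V_t^{-1}}+\frac\tau\kappa\sqrt{nT}\Bigr)\|g\|_{V_t}.
\end{align*}
Also $\|g\|_{V_t}^2\le4N+\|g\|_{L_t}^2$. Therefore
\[
\|g\|_{V_t}^2\le C_\kappa\bigl(N+\|X_t\|^2_{V_t^{-1}}+\tau^2nT\bigr).
\]
Both $\hat\Gamma_t$ and $L_t$ are determined by $\F_t$. So $\|\hat\Gamma_t-\Gamma'_t\|_{L_t}$ has the same law as $\|g\|_{L_t}$. The triangle inequality and \eqref{eq:noise} finish the proof.
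\end{proof}

For a matrix $\Delta$ write $\|\Delta\|_t^2=\sum_{s<t}\sum_{j\in A_s}\Delta_j^2$. A \emph{rectangle} is the set of options between a set of left nodes and a set of right nodes. The difference of two $k$-type matrices is constant on each cell of a partition into at most $k^4$ rectangles.

\begin{lem}[Estimating with hidden types]\label{lem:ls}
Let $\Theta$ be a $k$-type matrix, let outcomes be independent and binary, and suppose that $\log(2nT/\eps)\le n$. Let $\hat\Theta_t$ be the least squares fit to $\F_t$ among all $k$-type matrices. Under any policy, for each $t\le T+1$,
\[
\Prob\bigl(\|\hat\Theta_t-\Theta\|_t^2>8k^4n\bigr)\le\eps,
\qquad
\Prob\bigl(\|\Theta'_t-\Theta\|_t^2>32k^4n\bigr)\le2\eps .
\]
\end{lem}

\begin{proof}
Fix a rectangle, and list its observed errors $\xi_{js}$ by period, in a fixed order within periods. Given $\Theta$ they are martingale differences, each confined to an interval of length one. By the Azuma--Hoeffding inequality, the sum of the first $m$ of them exceeds $\sqrt{2nm}$ in absolute value with probability at most $2e^{-4n}$. There are at most $4^n$ rectangles and $nT$ values of $m$. So with probability at least $1-\eps$, none of these events occurs.

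In that case put $\Delta=\hat\Theta_t-\Theta$. The least squares property, followed by Cauchy--Schwarz over the $k^4$ rectangles, gives
\[
\|\Delta\|_t^2\le2\sum_{s<t}\sum_{j\in A_s}\xi_{js}\Delta_j\le2k^2\sqrt{2n}\,\|\Delta\|_t .
\]
This is the first claim. The second follows because $\|\hat\Theta_t-\Theta'_t\|_t$ has the same law as $\|\Delta\|_t$.
\end{proof}

\begin{lem}[Extracting induced matchings]\label{lem:clean}
Let $a_1,\dots,a_m$ be matchings, and let $\Delta^1,\dots,\Delta^m$ be differences of $k$-type matrices. Suppose that, for every $i$,
\[
\langle a_i,\Delta^i\rangle>\eps n,
\qquad
\sum_{l\ne i}\sum_{j\in a_l}(\Delta^i_j)^2\le32k^4n .
\]
Then $m\le2^{11}k^8\eps^{-3}\,\RS(n,\eps/(4k^4))$. If the sum runs only over $l<i$, the same bound holds with $\ORS$.
\end{lem}

\begin{proof}
Put $\alpha=\eps/(2k^4)$. At least $\eps n/2$ options of $a_i$ have $\Delta^i_j>\eps/2$. Hence some rectangle $R_i$, on which $\Delta^i>\eps/2$, contains at least $\alpha n$ options of $a_i$. Counted with multiplicity, $R_i$ contains at most $128k^4n/\eps^2$ options of the other matchings.

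Keep each index independently with probability $p=\eps^3/(2^{10}k^8)$. Call an option of another kept matching an \emph{intruder} for $i$ if it lies in $R_i$. Given that $i$ is kept, the expected number of its intruders is at most $\alpha n/4$. By Markov's inequality, in some realization at least $pm/2$ kept indices have at most $\alpha n/2$ intruders.

For each of these indices, delete from $a_i\cap R_i$ every option that shares its left node with an intruder. At least $\alpha n/2$ options remain. An option of another kept matching that joined two of their nodes would be an intruder, and its left node would have been removed. So \eqref{eq:induced} holds, and $pm/2\le\RS(n,\alpha/2)$.

For the ordered version, count intruders only from earlier matchings.
\end{proof}

\begin{lem}[Concealing the best action]\label{lem:hide}
Let $\A=\{a_1,\dots,a_m\}$, with $m\ge2$. Suppose that under hypothesis $i$ the options of $a_i$ have mean $\theta+\delta$, where $\delta>0$, and the options of all other actions have mean $\theta$. Let the hypothesis be drawn uniformly.
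\begin{enumerate}
\item[(a)] With independent binary outcomes, every policy has $\Reg_T\ge\delta MT/2$ for $T\le m/2$.
\item[(b)] Let $\theta=1/2$, and take $\delta$ from (F2). With suitable common shocks, every policy has $\Reg_T\ge cM\min\{T,\sqrt{mT}\}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Couple the run with one in which all means equal $\theta$. The two runs agree until the best action is first played. The second run is independent of the hypothesis and tries at most $m/2$ actions. So with probability at least $1/2$ the best action is never played.

(b) The assumptions force the actions to be disjoint. Give all options of an action the same Bernoulli outcome, independently across actions. This is the problem in (F2), with rewards multiplied by $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:effects}]
Put $g_t=\Gamma'_t-\Gamma$ and $B=4N\log N+2\tau nT/\kappa$. Then
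\begin{align}
\Reg_T
&\le B+\frac1\kappa\sum_{i=1}^h\E\sum_t\sum_{j\in A_t^i}|b_j^\top g_t|\label{s1}\\
&\le B+\frac1\kappa\sum_{i=1}^h\E\sum_t\sqrt{16\cdot2^{-i}|A_t^i|}\;\|g_t\|_{L_t}\label{s2}\\
&\le B+\frac{8h}\kappa\sqrt{N\log N\sum_t\E\|g_t\|_{L_t}^2}\label{s3}\\
&\le C_\kappa\,h^2N\log N\,\bigl(\sqrt T+\tau T\bigr).\label{s4}
\end{align}
The justifications are these.
\begin{itemize}
\item[\eqref{s1}] Start from \eqref{eq:identity}. Each option in $A_t^0$ contributes at most one, and \eqref{eq:levels} bounds their number. The Lipschitz bound on $\phi_j$ handles the others.
\item[\eqref{s2}] Apply Cauchy--Schwarz within $A_t^i$, and then the first part of \eqref{eq:levels}.
\item[\eqref{s3}] Apply Cauchy--Schwarz over periods, the second part of \eqref{eq:levels}, and Jensen's inequality.
\item[\eqref{s4}] Insert Lemma~\ref{lem:est}.
\end{itemize}

For the lower bound let $d=\lfloor\log_2n\rfloor+1$. Use the points of $\{0,1\}^d$ of even weight as left nodes, and those of odd weight as right nodes. Any remaining nodes are never matched. Define
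\begin{equation}\label{eq:cube}
a_i=\{(u,u+e_i):u\text{ has even weight and }u_i=0\},\qquad i=1,\dots,d .
\end{equation}
These matchings have size $M=2^{d-2}>n/4$.

Take $\phi(z)=1/2+z/6$, with the original sign convention for effects. Under hypothesis $i$, set $\Gamma_u=3\delta(-1)^{u_i}$ on the left and $\Gamma_v=-3\delta(-1)^{v_i}$ on the right. Options of $a_i$ then have mean $1/2+\delta$. Options of $a_l$ with $l\ne i$ preserve coordinate $i$, and so have mean $1/2$. Lemma~\ref{lem:hide}(b) gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tri}]
\emph{Upper bounds.} Call $j\in A_t$ \emph{overrated} if $\Theta'_{t,j}>\Theta_j$. By \eqref{eq:identity}, regret is at most the expected number of overrated matches. Let $D_t$ count the matches before period $t$, with multiplicity, on which $\Theta'_t\ne\Theta$. Distinct entries of $f$ are separated by a positive gap. So, whenever Lemma~\ref{lem:ls} applies, $D_t\le C_fn$ with probability at least $1-2\eps$. Fix $r\in(0,1/2]$.

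Suppose that $f$ has no hidden gain. Set aside each match whose true mean $\theta$ has occurred fewer than $1/r$ times before at one of its two nodes. There are at most $C_fn/r$ such matches in total.

Now consider any other overrated match, with true mean $\theta$. The sampled type of one of its nodes must be isolated in $H_\theta$. All earlier matches of that node with true mean $\theta$ therefore count toward $D_t$, and there are at least $1/r$ of them. Each earlier match has two nodes. So period $t$ contains at most $2rD_t$ such overrated matches. Consequently
\begin{equation}\label{eq:case1}
\Reg_T\le2\eps nT+C_f\,n\,(1/r+rT).
\end{equation}

Suppose next that $f$ has no connected hidden gain. For each entry $\theta$ of $f$, apply Lemma~\ref{lem:match} to the matchings $\{j\in A_t:\Theta_j=\theta\}$. This sets aside at most $C_fn\log n/r$ matches in total.

For each component $P$ of $H_\theta$, including isolated types, let $g^P$ indicate the nodes whose sampled type lies in $P$. The sum $\sum_P(b_j^\top g^P)^2$ is always $0$ or $2$. It is $0$ if $\Theta'_{t,j}=\theta$. It is $2$ if $\Theta'_{t,j}>\theta$, because no gain is connected. Apply the matrix inequality of Lemma~\ref{lem:match} to each $g^P$ and sum over $P$. This shows that at most $16rD_t$ of the remaining matches of mean $\theta$ in period $t$ are overrated. Consequently
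\begin{equation}\label{eq:case2}
\Reg_T\le2\eps nT+C_f\,n\,(\log n/r+rT).
\end{equation}

Take $r=c_f\eps$. Choose $T=\lceil C'_f/\eps^2\rceil$ in \eqref{eq:case1} and $T=\lceil C'_f\log n/\eps^2\rceil$ in \eqref{eq:case2}. Lemma~\ref{lem:ls} applies for large $n$, and both bounds are at most $4\eps nT$. Replacing $\eps$ by $\eps/4$ proves the upper bounds in cases 1 and 2. The upper bound in case 3 follows from (F3) and Theorem~\ref{th:RS}, which is proved independently below.

\emph{Lower bound for any hidden gain.} Let $(\theta,x,y)$ be a hidden gain. Choose $x'$ and $y'$ with $f(x,y')=f(x',y)=\theta$, and use the matchings \eqref{eq:cube}. Under hypothesis $i$, nodes whose $i$th coordinate is $0$ receive type $x$ on the left and $y'$ on the right. The others receive $x'$ on the left and $y$ on the right.

Options of $a_i$ then have mean $f(x,y)>\theta$, and options of all other actions have mean $\theta$. Since $M>n/4$, Lemma~\ref{lem:hide}(a) gives $T^*>\frac12\log_2n$ for small $\eps$.

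\emph{Lower bound for a connected gain.} Let $x=p_0,p_1,\dots,p_\ell=y$ be a path in $H_\theta$. Its length $\ell$ is odd. For an even integer $w$, split $d=4\ell w$ coordinates into $w$ blocks of length $4\ell$. Draw vectors $\gamma\in\{0,1\}^d$ by choosing one coordinate uniformly from each block. By Chernoff's inequality, two independent draws have inner product above $w/(2\ell)$ with probability at most $e^{-w/(12\ell)}$. For large $w$ there are therefore $m\ge e^{c_fw}$ such vectors $\gamma_i$ whose pairwise inner products are at most $w/(2\ell)$.

Take a copy of $\mathbb Z_{2w}^d$ on each side, and define
\[
a_i=\bigl\{(u,u+\gamma_i):\ \langle u,\gamma_i\rangle\bmod 2w\in[0,w/2)\bigr\}.
\]
This matching covers a quarter of each side. Its left nodes have residue $\langle\cdot,\gamma_i\rangle$ in $[0,w/2)$, and its right nodes have residue in $[w,3w/2)$. These ranges are more than $w/2$ apart on the circle.

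Let $G_i$ be the union of the other matchings. Each of its edges changes the residue by at most $w/(2\ell)$. Every path in $G_i$ from a left node of $a_i$ to a right node of $a_i$ is thus longer than $\ell$.

Under hypothesis $i$, give type $p_s$ to the nodes at $G_i$-distance $s<\ell$ from the set of left nodes of $a_i$. Give all other left nodes type $p_{\ell-1}$, and all other right nodes type $p_\ell$. Every edge of $G_i$ joins consecutive types on the path, so it has mean $\theta$. Every option of $a_i$ has mean $f(x,y)$.

For general $n$, take the largest even $w$ with $(2w)^{4\ell w}\le n$, and use as many disjoint copies of this construction as fit. Then $M\ge n/8$ and $w\ge c_f\log n/\log\log n$. Lemma~\ref{lem:hide}(a) gives $T^*>m/2$ for small $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:RS}]
\emph{Lower bound.} Take $\RS(n,4\eps)$ matchings that satisfy \eqref{eq:induced}, and trim each to size $\lceil4\eps n\rceil$. We may assume that there are at least two. Under hypothesis $i$, give type $1$ exactly to the nodes covered by $a_i$. By \eqref{eq:induced}, Lemma~\ref{lem:hide}(a) applies with $\theta=0$ and $\delta=1$.

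For the upper bounds we obtain regret at most $4\eps nT$, and then replace $\eps$ by $\eps/4$. The horizons below are polynomial in $n$, so Lemma~\ref{lem:ls} applies when $n$ is large. Let $\Lambda$ and $\Lambda'$ denote the unordered and ordered bounds in Lemma~\ref{lem:clean}.

\emph{Thompson sampling.} Put $\Delta^t=\Theta'_t-\Theta$. By the ordered form of Lemma~\ref{lem:clean}, in every realization at most $\Lambda'$ periods have both $\langle A_t,\Delta^t\rangle>\eps n$ and $\|\Delta^t\|_t^2\le32k^4n$. Lemma~\ref{lem:ls} and \eqref{eq:identity} give
\[
\Reg_T\le n\Lambda'+3\eps nT .
\]
Take $T=\lceil\Lambda'/\eps\rceil$.

\emph{A policy that attains the unordered bound.} Let $K=\lceil\Lambda/\eps\rceil$ and $T=\lceil K/\eps\rceil$. Draw $\Theta^1,\dots,\Theta^K$ independently from the prior. In the first $K$ periods play their optimal actions $a_1,\dots,a_K$, chosen by the same rule as $A^*$.

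Let $\mathcal C$ be the set of $k$-type matrices $\Psi$ with $\|\Psi-\hat\Theta_{K+1}\|^2_{K+1}\le8k^4n$. In every later period, play an action $\hat a$ that maximizes $\min_{\Psi\in\mathcal C}\langle a,\Psi\rangle$ over $\A$.

Put $(\Theta^0,a_0)=(\Theta,A^*)$. Call $i\in\{0,\dots,K\}$ \emph{unresolved} if some $k$-type matrix $\Psi$ satisfies
\[
\langle a_i,\Theta^i-\Psi\rangle>\eps n,
\qquad
\sum_{l\ne i}\sum_{j\in a_l}(\Theta^i_j-\Psi_j)^2\le32k^4n .
\]
By Lemma~\ref{lem:clean}, at most $\Lambda$ indices are unresolved. The pairs $(\Theta^i,a_i)$ are i.i.d., so index $0$ is unresolved with probability at most $\Lambda/(K+1)\le\eps$. By Lemma~\ref{lem:ls}, $\Theta\notin\mathcal C$ with probability at most $\eps$.

Outside these two events, every $\Psi\in\mathcal C$ has $\|\Psi-\Theta\|_{K+1}^2\le32k^4n$, and hence
\[
\langle\hat a,\Theta\rangle
\ge\min_{\Psi\in\mathcal C}\langle\hat a,\Psi\rangle
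\ge\min_{\Psi\in\mathcal C}\langle A^*,\Psi\rangle
\ge\langle A^*,\Theta\rangle-\eps n .
\]
Therefore $\Reg_T\le nK+3\eps nT\le4\eps nT$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
(a) Use the matchings from (F4), trimmed to a common size $n^{1-o(1)}$, and the table $1/2+\delta\min(x,y)$. Under hypothesis $i$, give type $1$ exactly to the nodes covered by $a_i$. Apply Lemma~\ref{lem:hide}(b).

(b) Take the vectors from (F5). Append a coordinate equal to $0$ to each $p_i$, and a coordinate equal to $1$ to each $q_i$. This preserves the inner products and gives every $q_i$ order six. Let the participants be $\mathbb Z_6^{h+1}$, so that $N=6^{h+1}$.

The cosets of the subgroup generated by $q_i$ are disjoint groups of six. The form $\langle p_i,\cdot\rangle$ is constant on each coset, and it vanishes on at least $N/36$ of them. Let $a_i$ consist of $N/36$ such cosets.

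Under hypothesis $i$, participant $z$ has effect $\cos(\pi\langle p_i,z\rangle/3)$. The effects in a group of $a_i$ sum to $6$. For $l\ne i$, the effects in a group of $a_l$ sum to zero, because $\langle p_i,q_l\rangle\ne0$. Let a group's mean be $1/2$ plus $1/24$ times its sum of effects.

The proof of Lemma~\ref{lem:hide}(a) does not depend on options being pairs. It applies with $\delta=1/4$ and $M=N/36$, and (F5) gives the stated range of $T$.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Alon, N., Moitra, A. and Sudakov, B. (2012). Nearly complete graphs decomposable into large induced matchings and their applications. \emph{STOC}.
\item Assadi, S., Khanna, S. and Kiss, P. (2025). Improved bounds for fully dynamic matching via ordered Ruzsa--Szemer\'edi graphs. \emph{SODA}.
\item Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing} 32.
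\item Behnezhad, S. and Ghafari, A. (2024). Fully dynamic matching and ordered Ruzsa--Szemer\'edi graphs. \emph{FOCS}.
\item Butti, S. and \v Zivn\'y, S. (2020). Sparsification of binary CSPs. \emph{SIAM Journal on Discrete Mathematics} 34.
\item Choo, E. and Siow, A. (2006). Who marries whom and why. \emph{Journal of Political Economy} 114.
\item Efremenko, K. (2009). 3-query locally decodable codes of subexponential length. \emph{STOC}.
\item Filippi, S., Capp\'e, O., Garivier, A. and Szepesv\'ari, C. (2010). Parametric bandits: the generalized linear case. \emph{NeurIPS}.
\item Fischer, E., Lehman, E., Newman, I., Raskhodnikova, S., Rubinfeld, R. and Samorodnitsky, A. (2002). Monotonicity testing over general poset domains. \emph{STOC}.
\item Gao, J. (2015). Quantum union bounds for sequential projective measurements. \emph{Physical Review A} 92.
\item Goel, A., Kapralov, M. and Khanna, S. (2012). On the communication and streaming complexity of maximum bipartite matching. \emph{SODA}.
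\item Grolmusz, V. (2000). Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs. \emph{Combinatorica} 20.
\item Hanneke, S. and Yang, L. (2015). Minimax analysis of active learning. \emph{Journal of Machine Learning Research} 16.
\item Jain, P. and Pal, S. (2022). Online low rank matrix completion. arXiv:2209.03997.
\item Jin, Y., Yang, Z. and Wang, Z. (2021). Is pessimism provably efficient for offline RL? \emph{ICML}.
\item Kasy, M. and Teytelboym, A. (2020). Adaptive combinatorial allocation. arXiv preprint.
\item Khandekar, R., Khot, S., Orecchia, L. and Vishnoi, N. (2007). On a cut-matching game for the sparsest cut problem. Technical report, UC Berkeley.
\item Pratt, K. (2025). A note on ordered Ruzsa--Szemer\'edi graphs. arXiv preprint.
\item Russo, D. and Van Roy, B. (2014). Learning to optimize via posterior sampling. \emph{Mathematics of Operations Research} 39.
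\item Ruzsa, I. and Szemer\'edi, E. (1978). Triple systems with no six points carrying three triangles. \emph{Colloquia Mathematica Societatis J\'anos Bolyai} 18.
\item Takemura, K., Ito, S., Hatano, D., Sumita, H., Fukunaga, T., Kakimura, N. and Kawarabayashi, K. (2021). Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions. \emph{AAAI}.
\item Tang, Z., Chen, W. and Xu, K. (2026). Match made with matrix completion: efficient learning under matching interference. arXiv:2601.06982.
\item Wen, Z., Kveton, B. and Ashkan, A. (2015). Efficient learning in large-scale combinatorial semi-bandits. \emph{ICML}.
\end{list}

\end{document}
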